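# A Short Proof of the Bhattacharya–Dunson Support Theorem for Location Mixtures on Compact Manifolds

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Kernel mixtures are a standard source of priors for densities of directions and shapes. Bhattacharya and Dunson studied location mixtures of Pelletier's kernel on a compact Riemannian manifold, and of the Complex Watson kernel on the planar shape space. Their support theorem concerns independent priors on the mixing measure and the bandwidth whose supports contain, respectively, the true distribution and zero. We give a short proof that such priors charge every uniform neighborhood of a continuous true density, and hence every Kullback-Leibler neighborhood if that density is also strictly positive. The proof observes that the parameters giving a bad approximation form a closed set. It uses no equicontinuous families, finite nets or shape coordinates. A one-sided version treats location-scale mixtures, provided the prior support contains the true distribution paired with arbitrarily small positive bandwidths. An example shows that assuming this only at bandwidth zero is insufficient.

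*Key words and phrases.* Compact manifold; Complex Watson kernel; Kernel mixture; KL property; Prior support.

## 1. Introduction

A prior for an unknown density should give positive probability to densities close to the true one, $f_0$. If it does so in the Kullback-Leibler (KL) sense, the theorem of Schwartz [10] gives weak consistency of the posterior. For data on a compact manifold $M$, a common construction is the location mixture

$$f(m;P,\sigma)=\int_M K(m;\mu,\sigma)\,P(d\mu), \tag{1.1}$$

with a prior on the mixing measure $P$ and the bandwidth $\sigma$.

On Euclidean spaces, the KL property was established for normal mixtures by Ghosal, Ghosh and Ramamoorthi [5], and for many other kernels by Wu and Ghosal [11]. The method of [11] splits the error into three terms, due to smoothing $f_0$, perturbing $\sigma$ and perturbing $P$. The last term is controlled through equicontinuity and a finite net.

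Bhattacharya and Dunson [2] carried this method to compact manifolds. Their main result is that the prior induced by (1.1) charges uniform and KL neighborhoods of $f_0$, under the conditions recalled in Sections 2 and 3. It appears as Theorem 2.2 and Corollary 2.3 for the kernel of Pelletier [9], and as Theorem 6.2 for the Complex Watson kernel. All our references to [2] are to the preprint version.

The same authors later gave abstract sufficient conditions on compact metric spaces [3]: continuity of the kernel, uniform approximation of continuous functions, and a support condition. Lin, Rao and Dunson [8] restate these conditions and apply them on Stiefel manifolds. We use conditions of the same form. For location mixtures, our contribution is the proof, not the statement.

The proofs in [2] and [11] construct a neighborhood on which the approximation is good. We dispense with that construction. Call $(P,\sigma)$ bad if $f(\cdot;P,\sigma)$ differs from $f_0$ by at least $\epsilon$ at some point. Along a convergent sequence of bad parameters, these points have a cluster point, and weak convergence is needed only for the single test function attached to it. The bad set is therefore closed. If it had prior probability one, it would contain the whole support, which the smoothing property of the kernel rules out. This paragraph of argument replaces the three-term decomposition, the choice of a bandwidth neighborhood, and the equicontinuity and covering steps of [2].

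The verification for the two kernels is also short. For Pelletier's kernel we do not need the symmetry of the Riemannian volume density. For the Complex Watson kernel we need neither Kent's coordinates, nor the value of the normalizing constant, nor the Hölder condition used in [2].

The underlying devices are classical, and we prove the instances that we use. The closedness argument is the one behind the tube lemma and the maximum theorem of Berge [1]. Its one-sided form is Fatou's lemma for weakly convergent measures. The Watson estimate is the peaking-kernel argument of Landau [7]; Binette and Guillotte [4, Lemma 3.1] use a similar one on the circle.

Theorems 2.4 and 6.3 of [2] are companion statements for location-scale mixtures. We do not prove them as stated, because as stated they are false. We prove their conclusion under the support hypothesis that the argument in [2] actually uses. It holds for the Dirichlet process priors recommended there.

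Section 2 states the results on a general manifold, and Section 3 treats planar shapes. Section 4 gives the counterexample. The two support theorems are proved in the Appendix.

## 2. Kernel mixtures on a general manifold

Let $M$ be a compact connected Riemannian manifold without boundary, of dimension $d\ge1$. Write $d_g$ for its geodesic distance, $V$ for its volume measure and $r_*>0$ for its injectivity radius. Densities are taken with respect to $V$.

For $d_g(m,\mu)<r_*$, let $G_\mu(m)$ be the volume density in normal coordinates at $\mu$. Thus, if $m=\exp_\mu x$ with $\|x\|<r_*$, then $d_g(m,\mu)=\|x\|$ and $V(dm)=G_\mu(m)\,dx$. The map $(\mu,x)\mapsto(\mu,\exp_\mu x)$ is a diffeomorphism from $\{\|x\|<r_*\}$ onto $\{d_g<r_*\}$, so $G$ is positive and jointly continuous there.

For a separable metric space $X$, let $\mathcal M(X)$ be the space of probabilities on $X$ with the weak topology, which is metrizable. The support of a probability consists of the points all of whose open neighborhoods have positive mass. It is immediate that *a closed set of probability one contains the support*.

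### 2.1. Mixture models

Let $I=(0,\sigma_*)$, where $0<\sigma_*\le\infty$. A kernel is a function $K:M\times M\times I\to[0,\infty)$ such that each $K(\cdot;\mu,\sigma)$ is a probability density. Besides (1.1), it defines the location-scale mixture

$$g(m;Q)=\int_{M\times I}K(m;\mu,\sigma)\,Q(d\mu\,d\sigma),\qquad Q\in\mathcal M(M\times I).$$

We use two properties of a kernel.

**(K1)** $K$ is continuous on $M\times M\times I$.

**(K2)** For every continuous $\phi:M\to\mathbb R$,
$$\sup_{m\in M}\Big|\int_M K(m;\mu,\sigma)\phi(\mu)\,V(d\mu)-\phi(m)\Big|\longrightarrow0\quad\text{as }\sigma\to0.$$

To define Pelletier's kernel, fix $A>0$ and a continuous $\mathcal X:[0,\infty)\to[0,\infty)$ that vanishes on $[1/A,\infty)$ and satisfies $\int_{\mathbb R^d}\mathcal X(\|x\|)\,dx=1$. For $\sigma\in I=(0,Ar_*)$, put

$$K(m;\mu,\sigma)=\frac{\mathcal X\big(d_g(m,\mu)/\sigma\big)}{\sigma^d\,G_\mu(m)}\quad\text{if }d_g(m,\mu)<r_*, \tag{2.1}$$

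and $K=0$ otherwise.

PROPOSITION 2.1. *Formula (2.1) defines a kernel satisfying (K1) and (K2).*

PROOF. The function $K$ is continuous on $\{d_g(m,\mu)<r_*\}$ and zero on $\{d_g(m,\mu)>\sigma/A\}$. These open sets cover $M\times M\times I$, which gives (K1). In normal coordinates at $\mu$,
$$\int_M K(m;\mu,\sigma)\,V(dm)=\int_{\|x\|<r_*}\sigma^{-d}\mathcal X(\|x\|/\sigma)\,dx=1.$$

For (K2), let $h(m,\mu)=\phi(\mu)G_m(\mu)/G_\mu(m)$. Then
$$\int_M K(m;\mu,\sigma)\phi(\mu)\,V(d\mu)=\int_{d_g(m,\mu)\le\sigma/A}h(m,\mu)\,K(\mu;m,\sigma)\,V(d\mu).$$
The right side is an average of $h(m,\cdot)$ over the ball of radius $\sigma/A$ about $m$. Since $h$ is uniformly continuous on the compact set $\{d_g\le r_*/2\}$, this average tends to $h(m,m)=\phi(m)$ uniformly in $m$. $\square$

### 2.2. Uniform support and the KL condition

Let $F_0$ denote the distribution with density $f_0$, and write $KL(f_0,f)=\int f_0\log(f_0/f)\,dV$.

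DEFINITION 2.1. A prior on densities satisfies the *KL condition at $f_0$* if $\{f:KL(f_0,f)<\epsilon\}$ has positive probability for every $\epsilon>0$.

Theorem 2.2 and Corollary 2.3 concern location mixtures, and Theorem 2.4 concerns location-scale mixtures. The two theorems are proved in Section 5.

THEOREM 2.2. *Let $K$ be a kernel satisfying (K1) and (K2), such as (2.1), and let $f_0$ be a continuous density. Let $\Pi$ be a prior on $\mathcal M(M)\times I$ whose support contains $(F_0,\sigma)$ for arbitrarily small $\sigma\in I$. Then, for every $\epsilon>0$,*
$$\Pi\Big\{(P,\sigma):\sup_{m\in M}|f(m;P,\sigma)-f_0(m)|<\epsilon\Big\}>0.$$

COROLLARY 2.3. *If, in addition, $f_0$ is strictly positive, then the prior induced by $\Pi$ satisfies the KL condition at $f_0$.*

PROOF. By compactness, $\min f_0>0$. If $\sup|f-f_0|<(1-e^{-\epsilon})\min f_0$, then $f>e^{-\epsilon}f_0$ everywhere, so $KL(f_0,f)<\epsilon$. Apply Theorem 2.2. $\square$

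REMARK 2.1. These results contain Theorem 2.2 and Corollary 2.3 of [2] in full. There $\Pi=\Pi_1\otimes\pi_1$, where $\pi_1$ is carried by $(0,Ar_1]\subset I$ for some $r_1<r_*$, and $(F_0,0)$ lies in the support. The last condition means that
$$F_0\in\operatorname{supp}\Pi_1\quad\text{and}\quad\pi_1\big((0,s)\big)>0\ \text{ for all }s>0. \tag{2.2}$$
Under (2.2), each interval $(0,s)$ contains some $\sigma\in\operatorname{supp}\pi_1$, and then $(F_0,\sigma)\in\operatorname{supp}(\Pi_1\otimes\pi_1)$.

THEOREM 2.4. *Let $K$ be a kernel satisfying (K1) and (K2), and let $f_0$ be a strictly positive continuous density. Let $\Pi_2$ be a prior on $\mathcal M(M\times I)$ whose support contains $F_0\otimes\delta_\sigma$ for arbitrarily small $\sigma\in I$. Then the prior induced on $g(\cdot;Q)$ satisfies the KL condition at $f_0$.*

REMARK 2.2. On a Polish space, the Dirichlet process with base measure $\alpha$ has support
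$$\{Q:\operatorname{supp}Q\subset\operatorname{supp}\alpha\}; \tag{2.3}$$
see Ghosal and van der Vaart [6, Chapter 4]. Hence Theorem 2.4 applies to the base measures $P_0\otimes\pi_1$ proposed in [2], for which $\operatorname{supp}P_0=M$ and $\pi_1$ charges every interval $(0,s)$.

## 3. Kernel mixtures on the planar shape space $\Sigma_2^k$

For $k\ge3$, the shape space $\Sigma_2^k$ is the complex projective space of unit vectors $x\in\mathbb C^{k-1}$ modulo phase. Its geodesic distance is
$$d_g([x],[y])=\arccos|x^*y|\in[0,\pi/2].$$
The Complex Watson kernel is

$$K(m;\mu,\sigma)=\frac{\exp\{\cos^2d_g(m,\mu)/\sigma\}}{c(\sigma)},\qquad\sigma\in I=(0,\infty), \tag{3.1}$$

where $c(\sigma)$ is the integral of the numerator over $m$. The unitary group acts transitively by isometries. Hence $c(\sigma)$ does not depend on $\mu$, and the volume of a ball does not depend on its center.

PROPOSITION 3.1. *The kernel (3.1) satisfies (K1) and (K2).*

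PROOF. The numerator is positive and continuous, and so is its integral over the compact space $\Sigma_2^k$. This gives (K1).

Fix $\delta\in(0,\pi/2)$ and let $v>0$ be the volume of a ball of radius $\delta/2$. Integrating over that ball alone gives $c(\sigma)\ge v\exp\{\cos^2(\delta/2)/\sigma\}$. With $\gamma=\cos^2(\delta/2)-\cos^2\delta>0$, it follows that
$$K(m;\mu,\sigma)\le v^{-1}e^{-\gamma/\sigma}\quad\text{whenever }d_g(m,\mu)\ge\delta. \tag{3.2}$$
By symmetry, $K$ is also a density in $\mu$. The supremum in (K2) is therefore at most
$$\sup_{d_g(m,\mu)<\delta}|\phi(\mu)-\phi(m)|+2\sup|\phi|\;V(\Sigma_2^k)\,v^{-1}e^{-\gamma/\sigma}.$$
Let $\sigma\to0$ and then $\delta\to0$. $\square$

THEOREM 3.2. *Let $K$ be the kernel (3.1) and let $f_0$ be a continuous density on $\Sigma_2^k$.*

*(a) Suppose that priors $\Pi_1$ on $\mathcal M(\Sigma_2^k)$ and $\pi_1$ on $(0,\infty)$ satisfy (2.2). Then the location mixture prior induced by $\Pi_1\otimes\pi_1$ charges every uniform neighborhood of $f_0$. If $f_0$ is strictly positive, it satisfies the KL condition at $f_0$.*

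*(b) Suppose that $f_0$ is strictly positive and that $F_0\otimes\delta_\sigma\in\operatorname{supp}\Pi_2$ for arbitrarily small $\sigma>0$. Then the location-scale mixture prior induced by $\Pi_2$ satisfies the KL condition at $f_0$.*

PROOF. Proposition 3.1 verifies the kernel hypotheses. Part (a) follows from Theorem 2.2, Corollary 2.3 and the last sentence of Remark 2.1. Part (b) follows from Theorem 2.4. $\square$

Part (a) is Theorem 6.2 of [2], with continuity in place of Hölder continuity.

## 4. The support condition for location-scale mixtures

In place of our support hypothesis, Theorems 2.4 and 6.3 of [2] assume that $F_0\otimes\delta_0$ lies in the support of $\Pi_2$, regarded as a prior on $\mathcal M(M\times[0,\infty))$. The proof there infers that $F_0\otimes\delta_\sigma$ lies in the support for some small $\sigma>0$. Both this inference and the conclusion can fail, even for a Dirichlet process.

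PROPOSITION 4.1. *Let $K$ be (2.1), or (3.1) with $M=\Sigma_2^k$. For every density $f_0$ and every $s\in I$, there is a Dirichlet process prior $\Pi_2$, carried by $\mathcal M(M\times(0,s])$, whose support in $\mathcal M(M\times[0,\infty))$ contains $F_0\otimes\delta_0$, and under which*
$$KL\big(f_0,g(\cdot;Q)\big)\ge\tfrac12\quad\text{almost surely.}$$

PROOF. Take a dense sequence $(\mu_i)_{i\ge1}$ in $M$. Since $F_0$ has no atoms, there are open balls $B_i$ centered at $\mu_i$ with $F_0(B_i)\le2^{-i-2}$. Their union $U$ satisfies $F_0(U)\le1/4$. Choose $0<\sigma_i\le\min(s,1/i)$ so that
$$\int_{B_i}K(m;\mu_i,\sigma_i)\,V(dm)\ge\tfrac34.$$
This is possible because (2.1) vanishes beyond distance $\sigma/A$, and (3.1) satisfies (3.2).

Let $\Pi_2$ be the Dirichlet process with base measure $\alpha=\sum_i2^{-i}\delta_{(\mu_i,\sigma_i)}$. Every tail of $(\mu_i)$ is dense, as $M$ has no isolated points, and $\sigma_i\to0$. The support of $\alpha$ in $M\times[0,\infty)$ therefore contains $M\times\{0\}$. By (2.3), $F_0\otimes\delta_0\in\operatorname{supp}\Pi_2$.

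The set $S=\{(\mu_i,\sigma_i):i\ge1\}$ satisfies $E\,Q(S)=\alpha(S)=1$, so $Q(S)=1$ almost surely. For every such $Q$ we have $\int_Ug(m;Q)\,V(dm)\ge3/4$. Pinsker's inequality now gives
$$KL\big(f_0,g(\cdot;Q)\big)\ge2\Big(\int_Ug(m;Q)\,V(dm)-F_0(U)\Big)^2\ge\tfrac12.\qquad\square$$

## 5. Appendix

### 5.1. Proof of Theorem 2.2

Each $f(\cdot;P,\sigma)$ is continuous, so the supremum in the theorem is attained. The complement of the event in question is thus
$$\mathcal B=\{(P,\sigma):|f(m;P,\sigma)-f_0(m)|\ge\epsilon\text{ for some }m\in M\}.$$

We show that $\mathcal B$ is closed in $\mathcal M(M)\times I$. Let $(P_n,\sigma_n)\in\mathcal B$ converge to $(P,\sigma)$, and let $m_n$ be a point at which the defining inequality holds. Passing to a subsequence, assume $m_n\to m$. By (K1) and compactness of $M$, $K(m_n;\cdot,\sigma_n)\to K(m;\cdot,\sigma)$ uniformly. Hence
$$f(m_n;P_n,\sigma_n)=\int_MK(m;\mu,\sigma)\,P_n(d\mu)+o(1)\longrightarrow f(m;P,\sigma)$$
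by the definition of weak convergence. Also $f_0(m_n)\to f_0(m)$, so $(P,\sigma)\in\mathcal B$.

If $\Pi(\mathcal B)=1$, then $\mathcal B$ contains the support of $\Pi$, and so contains $(F_0,\sigma)$ for arbitrarily small $\sigma$. This contradicts (K2) with $\phi=f_0$. $\square$

### 5.2. Proof of Theorem 2.4

Only a lower bound on the mixture is needed. Fix $\epsilon>0$ and put
$$\mathcal B=\{Q:g(m;Q)\le e^{-\epsilon}f_0(m)\text{ for some }m\in M\}.$$
Outside $\mathcal B$ we have $KL(f_0,g(\cdot;Q))<\epsilon$, so it suffices to prove $\Pi_2(\mathcal B)<1$.

Again $\mathcal B$ is closed. Let $Q_n\in\mathcal B$ converge to $Q$ in $\mathcal M(M\times I)$, with corresponding points $m_n$, and assume $m_n\to m$. Let $\chi:I\to[0,1]$ be continuous with compact support. By (K1), $\chi K$ is bounded and uniformly continuous. Therefore
$$\int\chi(\sigma)K(m;\mu,\sigma)\,dQ=\lim_n\int\chi(\sigma)K(m_n;\mu,\sigma)\,dQ_n\le e^{-\epsilon}f_0(m).$$
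Letting $\chi$ increase to $1$ gives $Q\in\mathcal B$ by monotone convergence.

If $\Pi_2(\mathcal B)=1$, then $\mathcal B$ contains $F_0\otimes\delta_\sigma$ for arbitrarily small $\sigma$. But $g(\cdot;F_0\otimes\delta_\sigma)\to f_0$ uniformly by (K2), and $\min f_0>0$. Thus $F_0\otimes\delta_\sigma\notin\mathcal B$ for all small $\sigma$, a contradiction. $\square$
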